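\documentclass[a4paper]{amsart}
\usepackage{amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\BV}{\operatorname{BV}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ms}{\mu^\star}
\newcommand{\mt}{\mu^\dagger}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Height of the spikes under total variation regularisation]{Planar tomography with nonnegativity constraints: height of the spikes under total variation regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nonnegative reconstructions from noisy data are spiky unless they are regularised. We determine how high the spikes are, and how much regularisation removes them, for least squares with a total variation penalty of weight $\rho$. The data is the fully sampled planar Radon transform of a bounded nonnegative image supported inside the domain, with Gaussian white noise of level $\sigma$. As $\sigma/\rho\to\infty$, the uniform error is with high probability of exact order $\sigma^4\rho^{-3}\log^2(\sigma/\rho)$, up to a term bounded by the modulus of continuity of the image. Hence, when $\sigma$ and $\rho$ vanish, the optimiser stays bounded in probability if and only if $\rho$ is at least of order $(\sigma^2\log(1/\sigma))^{2/3}$. For a continuous image, it converges uniformly if and only if $\rho$ is of larger order. For H\"older images of exponent at most one, a suitable $\rho$ gives the minimax rate in the uniform norm. No source condition is needed.
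\end{abstract}

\maketitle

\section{Introduction}

Tomographic images are commonly computed by fitting data $y\approx A\mu$ under the constraint $\mu\geq0$. With noisy data the result is covered with bright spots, an artefact known as the night-sky effect. Pouchol and Verdier \cite{PV20,PV} traced it back to the optimisation problem. For finitely many measurements, and under assumptions on the detectors and on the data-fit term, they showed that every optimal measure has a singular part whenever the data cannot be fitted exactly.

One remedy they point to is a penalty with a large enough weight. In \cite[\S5.3.2]{PV} they solve
\begin{equation}\label{intro}
\min_{\mu\geq0}\quad \tfrac12\|A\mu-y\|^2+\rho\TV(\mu)
\end{equation}
numerically for planar tomography, and observe that the maximum of the reconstruction grows as $\rho$ decreases. Two questions are left open. How high are the spikes, as a function of $\rho$ and of the noise level? How large must $\rho$ be for them to disappear?

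These are questions about the uniform norm, which the usual theory of \eqref{intro} does not reach. Functions of bounded variation in the plane need not be bounded, and the comparison principle available for denoising is lost when $A$ is nonlocal. The classical results give convergence in $L^q$ for $q<2$ \cite{AV}. Under a source condition, level sets converge in the Hausdorff distance \cite{CDPP,IMS,BKR}. The closest work we know is that of Bredies, Iglesias and Mercier \cite{BIM}. They prove that optimisers are bounded for fixed $\rho$, and obtain bounds uniform in $\rho$ under a source condition, for noise which is small in the data norm. For white noise, del \'Alamo and Munk \cite{dAM} obtain nearly minimax rates in $L^q$, $q<\infty$, for a multiscale variant of \eqref{intro} in which a uniform bound is imposed as a constraint.

We answer both questions when $A$ is the planar Radon transform and
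\[
y=A\mt+\sigma\xi,
\]
with $\xi$ a Gaussian white noise. Throughout, the reconstruction takes place on a compact set $K\subset\R^2$ with non-empty interior. The true image $\mt$ is a bounded nonnegative measurable function on $\R^2$ whose support lies in the interior of $K$. We write
\[
\omega(r):=\sup_{|x-x'|\leq r}|\mt(x)-\mt(x')|,
\]
and note that $\omega\leq\sup\mt$ even when $\mt$ is discontinuous. Our main result concerns the optimiser $\ms$ of \eqref{intro}, defined precisely in Section~\ref{sec:opt}.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Set
\begin{equation}\label{scales}
L:=\log\frac\sigma\rho,\qquad r_*:=\frac{\rho^2}{\sigma^2L},\qquad h_*:=\frac{\sigma^4L^2}{\rho^3}.
\end{equation}
Then, with probability tending to one as $\sigma/\rho\to\infty$,
\[
c\,h_*\;\leq\;\|\ms-\mt\|_\infty\;\leq\;C\big(h_*+\omega(r_*)\big).
\]
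\end{theorem}

At a fixed noise level, the maximum of the reconstruction therefore grows like $\rho^{-3}\log^2(1/\rho)$. When $\sigma$ and $\rho$ both vanish, there is a threshold at
\[
\rho_c:=\big(\sigma^2\log(1/\sigma)\big)^{2/3}.
\]
The optimiser stays bounded in probability exactly when $\rho/\rho_c$ stays away from zero. For continuous $\mt$, it converges uniformly exactly when $\rho/\rho_c\to\infty$ (Corollary~\ref{threshold}). For H\"older images of exponent at most one, a suitable $\rho$ attains the minimax rate in the uniform norm (Corollary~\ref{minimax}). Such rates were known for estimators built on explicit inversion, such as needlet thresholding \cite{KLP}.

The upper bound follows from a deterministic estimate, Theorem~\ref{det}, which applies to general noise and is the core of the paper. Since no comparison principle is available for $\ms$, we work with the potential $\Phi=A^*A(\ms-\mt)$. We apply the maximum principle to a local average of the square of a shift of $\Phi$, using the pointwise identity of C\'ordoba and C\'ordoba \cite{CC} in the spirit of \cite{CV}. This bounds the local variation of $\ms$, and De Giorgi's iteration \cite{DG} then bounds its values.

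For the lower bound, finding a high peak of the noise is not enough. Because the spikes are nonnegative, their long-range potentials add up and might suppress that peak. We rule this out by showing that the nearly highest peaks are too sparse to sustain such a potential.

Our results are restricted to the Euclidean data fit, and Poisson likelihoods are not covered. The statements about $\|\ms\|_\infty$ carry over to finitely many detectors when the sampling is fine enough in terms of $\sigma$ and $\rho$ (Proposition~\ref{finite}). We do not treat the limit $\rho\to0$ for a fixed set of detectors.

\subsection*{Outline of the paper}
Section~\ref{sec:setup} describes the operator and the noise. Section~\ref{sec:opt} studies the optimisation problem and proves the deterministic estimate. Section~\ref{sec:spikes} completes the proof of Theorem~\ref{main}. Section~\ref{sec:choice} draws the consequences for the choice of $\rho$. Some computations on potentials are deferred to Appendix~\ref{app}.

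\section{Inverse Problem Setup}\label{sec:setup}

The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute unless a dependence is indicated. We write $B(z,t)$ for the open disc of centre $z$ and radius $t$.

\subsection{Linear inverse problem}

\subsubsection{Functions of bounded variation}
Let $\BV(K)$ be the space of functions in $\BV(\R^2)$ that vanish almost everywhere outside $K$. Set $\TV(v):=|Dv|(\R^2)$, so that jumps across $\partial K$ are counted. The admissible images form the cone
\[
X:=\{v\in\BV(K)\mid v\geq0\}.
\]
We use the coarea formula, the Sobolev inequality $\|v\|_2\leq\TV(v)$, and the compactness in $L^1$ of bounded subsets of $\BV(K)$; see \cite{AFP}. Since $\operatorname{div}(x/|x|)=1/|x|$, integration by parts gives Hardy's inequality
\begin{equation}\label{hardy}
\int\frac{|v(x)|}{|x-z|}\dd x\leq\TV(v),\qquad z\in\R^2.
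\end{equation}

\subsubsection{Operator}
For $(\theta,s)\in[0,\pi)\times\R$, let $Av(\theta,s)$ be $(2\pi)^{-1/2}$ times the integral of $v$ over the line $x_1\cos\theta+x_2\sin\theta=s$. The data space is $L^2([0,\pi)\times\R)$, with norm $\|\cdot\|$. With this normalisation,
\[
\langle Av,Av'\rangle=\int v\,(G*v'),\qquad G(x):=\frac1{2\pi|x|}.
\]
In particular, \eqref{hardy} gives
\begin{equation}\label{interp}
\|Av\|^2\leq\frac1{2\pi}\TV(v)\,\|v\|_1.
\end{equation}
Convolution with $G$ is inverted by $\Lambda=(-\Delta)^{1/2}$, which is given by
\[
\Lambda g(x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{g(x)-g(x')}{|x-x'|^3}\dd x'.
\]
This formula yields the \emph{maximum principle}: if a smooth bounded function $g$ attains its global maximum at $x$, then $\Lambda g(x)\geq0$, with strict inequality unless $g$ is constant.

\subsubsection{Local averages of potentials}
Fix a smooth radial function $\varphi\geq0$ of integral one, supported in $B(0,1/2)$, and set
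\[
\chi:=\varphi*\frac{e^{-|\cdot|}}{2\pi}.
\]
This weight is smooth, radial, of integral one, and comparable to $e^{-|x|}$. It satisfies $\chi\leq1$, $|\nabla\chi|\leq\chi$ and $|\nabla^2\chi|\leq C\chi$. Translates are written $\chi^z:=\chi(\cdot-z)$. Dilates are written $\chi_s:=s^{-2}\chi(\cdot/s)$, and likewise $\varphi_s$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{pot}
Let $f\in L^2(\R^2)$ have compact support, let $\Phi:=G*f$, and define
\begin{gather*}
\Gamma(x):=\frac1{2\pi}\int\frac{(\Phi(x)-\Phi(x'))^2}{|x-x'|^3}\dd x',\\
\bar\Phi:=\chi*\Phi,\qquad E:=\chi*\Gamma,\qquad W:=\chi*(\Phi-3)^2.
\end{gather*}
Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item $2\,\chi*\big((\Phi-3)f\big)=\Lambda W+E$.
\item $\chi*|\varphi_s*f|\leq C_s\sqrt E$ for every $s>0$, and $|\chi*f|\leq C\sqrt E$.
\item $\int\chi^z(x)\,(1+|x-z|)\,(\Phi(x)-\bar\Phi(z))^2\dd x\leq CE(z)$ for every $z$.
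\item $|G-\chi*G|(x)\leq C|x|^{-1}(1+|x|)^{-2}$.
\end{enumerate}
\end{lemma}

\subsection{The noise model}
If $y=A\mt+e$, the noise enters \eqref{intro} only through the linear form $\zeta(v):=\langle e,Av\rangle$. We say that the noise is \emph{controlled at scale $r$} if
\begin{equation}\label{N}\tag{N}
|\zeta(v)|\leq\frac\rho4\TV(v)+\frac\rho r\|v\|_1\qquad\text{for all }v\in\BV(K).
\end{equation}
It is then controlled at every smaller scale as well.

White noise of level $\sigma$ means that $\zeta$ is a centred Gaussian process with covariance $\sigma^2\langle Av,Av'\rangle$. We always use the following version of it.

\begin{lemma}\label{noise}
White noise has a version which is linear on $\BV(K)$ and has the following property. For $r\leq1/2$, with probability at least $1-C_Kr$,
\begin{equation}\label{multi}
|\zeta(v)|\leq C\sigma\sqrt{\log(1/t)}\,\big(t^{1/2}\TV(v)+t^{-1/2}\|v\|_1\big)
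\end{equation}
for all $0<t\leq r$ and all $v\in\BV(K)$. In particular, there is an absolute constant $c_0\in(0,1)$ such that \eqref{N} holds on this event provided that
\begin{equation}\label{cond}
\sigma^2r\log(1/r)\leq c_0\rho^2.
\end{equation}
\end{lemma}

\begin{proof}
Cover $K$ by finitely many unit lattice squares, and let $Q$ be a dyadic subsquare of side $t$. By \eqref{interp}, $\zeta(1_Q)$ has variance at most $\sigma^2t^3$. There are at most $C_Kt^{-2}$ such squares. A union bound shows that, with probability at least $1-C_Kr$,
\[
|\zeta(1_Q)|\leq\sigma t^{3/2}\sqrt{6\log(1/t)}
\]
for all these squares and all dyadic $t\leq r$. On this event, every function $g$ which is constant on the squares of side $t$ satisfies $|\zeta(g)|\leq\sigma t^{-1/2}\sqrt{6\log(1/t)}\,\|g\|_1$.

Let $v_j$ be obtained by averaging $v$ over the dyadic squares of side $2^{-j}$. Then $\|v_j\|_1\leq\|v\|_1$, and Poincar\'e's inequality gives $\|v_{j+1}-v_j\|_1\leq C2^{-j}\TV(v)$. Summing from the index with $t/2<2^{-j}\leq t$, we find that $\lim_j\zeta(v_j)$ exists and satisfies \eqref{multi}. The events above increase to an event of probability one as $r\to0$. Finally, the limit is a version of $\zeta(v)$, because $Av_j\to Av$.
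\end{proof}

\section{Optimisation problem}\label{sec:opt}

\subsection{Optimality conditions}
After a constant is dropped, problem \eqref{intro} reads
\begin{equation}\label{opt}
\min_{\mu\in X}\ J(\mu),\qquad J(\mu):=\tfrac12\|A(\mu-\mt)\|^2-\zeta(\mu)+\rho\TV(\mu).
\end{equation}

Suppose that for every $\tau>0$ there is $M$ with $|\zeta|\leq\tau\TV+M\|\cdot\|_1$. This holds almost surely for white noise by \eqref{multi}, and for square-integrable noise by \eqref{interp}. Since $\|A\mu\|\geq c_K\|\mu\|_1$ on $X$, the sublevel sets of $J$ have bounded variation. On such sets $A$ and $\zeta$ are continuous for the $L^1$ topology, and $\TV$ is lower semicontinuous. Hence an optimiser exists. It is unique because $A$ is injective.

For an optimiser $\ms$, we set
\[
f:=\ms-\mt,\qquad\Phi:=G*f,\qquad\lambda(v):=\frac1\rho\Big(\zeta(v)-\int\Phi v\Big).
\]
Optimality means that $\lambda(v-\ms)\leq\TV(v)-\TV(\ms)$ for all $v\in X$. Taking $v=0$ and $v=2\ms$, we see that this amounts to
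\begin{equation}\label{kkt}
\lambda\leq\TV\ \text{ on }X,\qquad\lambda(\ms)=\TV(\ms).
\end{equation}

The problem has a scale invariance. Given $r>0$, put $h:=\rho/r^2$ and write each image as $v=h\tilde v(\cdot/r)$. Both $\|Av\|^2$ and $\rho\TV(v)$ then carry the factor $h^2r^3=\rho^2/r$. Dividing $J$ by it gives a problem of the same form on $K/r$, with regularisation parameter $1$ and noise $\tilde\zeta(\tilde v)=r\rho^{-2}\zeta(v)$. Control at scale $r'$ becomes control at scale $r'/r$. We call this \emph{rescaling by $r$}.

We first record the local consequences of \eqref{kkt}.

\begin{lemma}\label{local}
Let $\lambda$ be a linear form on $\BV(K)$ with $\lambda\leq\TV$ on $X$. Call $v\in X$ \emph{tight} if $\lambda(v)=\TV(v)$. Let $v$ be tight and let $t\geq0$.
\begin{enumerate}[label=(\roman*)]
\item The functions $\min(v,t)$ and $(v-t)_+$ are tight.
\item For every Lipschitz function $\eta\colon\R^2\to[0,1]$,
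\[
\TV(\eta v)\leq\lambda(\eta v)+2\int|\nabla\eta|\,v.
\]
\item Suppose that $\lambda(g)\leq\frac14\TV(g)+b\|g\|_1$ for all $g\in X$ vanishing outside $B(z,2)$. Then $q:=(v-t)_+$ satisfies
\[
\|q\|_{L^\infty(B(z,1))}\leq C_b\int_{B(z,2)}q.
\]
If $B(z,2)\subset K$ and $-\lambda$ satisfies the same hypothesis, the conclusion holds for $q:=(t-v)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two functions in (i) belong to $X$ and add up to $v$. By the coarea formula, their variations add up to $\TV(v)$. Hence neither of them can satisfy $\lambda<\TV$.

For any function $g$ of finite variation, the product rule gives
\begin{equation}\label{product}
\TV(\eta g)+\TV((1-\eta)g)\leq\TV(g)+2\int|\nabla\eta|\,|g|.
\end{equation}
Together with $\TV(v)=\lambda(v)\leq\lambda(\eta v)+\TV((1-\eta)v)$, this proves (ii).

For (iii), let $\eta$ vanish outside $B(z,2)$. If $q=(v-t)_+$, then (i), (ii) and the hypothesis give
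\begin{equation}\label{cacc}
\tfrac34\TV(\eta q)\leq\int(2|\nabla\eta|+b\eta)\,q.
\end{equation}
If $q=(t-v)_+$, then $v+\eta q=(v-t)_++t-(1-\eta)q$ belongs to $X$. By \eqref{product} and the coarea formula,
\[
\lambda(\eta q)\leq\TV(v+\eta q)-\TV(v)\leq-\TV(\eta q)+2\int|\nabla\eta|\,q,
\]
and \eqref{cacc} follows again. In both cases, \eqref{cacc} also holds for $(q-k)_+$ with $k\geq0$, since this function has the same form as $q$ or is zero.

Fix $k>0$, and set $k_j:=k(1-2^{-j})$, $B_j:=B(z,1+2^{-j})$ and $I_j:=k^{-1}\int_{B_j}(q-k_j)_+$. Take $\eta=1$ on $B_{j+1}$ and $\eta=0$ outside $B_j$, with $|\nabla\eta|\leq2^{j+1}$. The Cauchy--Schwarz and Sobolev inequalities, \eqref{cacc} and Markov's inequality give
\[
I_{j+1}\leq k^{-1}\|\eta(q-k_{j+1})_+\|_2\,\big|B_j\cap\{q>k_{j+1}\}\big|^{1/2}\leq C_b\,2^{3j/2}I_j^{3/2}.
\]
If $I_0\leq(8C_b)^{-2}$, induction yields $I_j\leq8^{-j}I_0$, so that $q\leq k$ almost everywhere on $B(z,1)$. This applies to every $k>(8C_b)^2\int_{B(z,2)}q$.
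\end{proof}

Let $d>0$ denote the distance from $\supp\mt$ to $\R^2\setminus K$. The maximum principle bounds the potential from below.

\begin{lemma}\label{below}
Assume that $\rho=1$, $d\geq1$ and $|\zeta|\leq\frac14\TV+b\|\cdot\|_1$. Then $\chi*\Phi\geq-C_b$ on $\R^2$.
\end{lemma}

\begin{proof}
By the definition of $\chi$, it suffices to bound $\varphi*\Phi$. This function is smooth and vanishes at infinity. If it takes a negative value, it attains its minimum at some point $x$, where $\varphi*f(x)=\Lambda(\varphi*\Phi)(x)<0$. As $\ms\geq0$, this forces $\varphi*\mt(x)>0$. Thus $x$ is at distance less than $1/2$ from $\supp\mt$, and $\varphi(\cdot-x)\in X$. Testing \eqref{kkt} with this function gives $\varphi*\Phi(x)\geq-\frac54\TV(\varphi)-b$.
\end{proof}

\subsection{Uniform error bound}
The following result does not assume that the noise is random, nor that $\mt$ has bounded variation.

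\begin{theorem}\label{det}
Let $\zeta$ be a linear form on $\BV(K)$ which satisfies \eqref{N} for some $0<r\leq d$. Then any optimiser of \eqref{opt} satisfies
\[
\|\ms-\mt\|_\infty\leq C\Big(\omega(r)+\frac\rho{r^2}\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $h:=\omega(r)+\rho/r^2$ and $r':=\sqrt{\rho/h}\leq r$. The noise is controlled at scale $r'$, and $\omega(r')\leq h=\rho/r'^2$. After rescaling by $r'$, we may assume that
\[
\rho=1,\qquad d\geq1,\qquad\omega(1)\leq1,\qquad|\zeta|\leq\tfrac14\TV+\|\cdot\|_1,
\]
and we must show that $\|f\|_\infty\leq C$. We use the notation of Lemma~\ref{pot}. We may suppose that $f\neq0$. Then $\Phi$ is not constant, so $E>0$ everywhere.

\smallskip
\emph{Step 1: a local energy inequality.} The function $\bar\mu:=\varphi*\mt$ belongs to $X$, and satisfies $|\bar\mu-\mt|\leq1$ and $|\nabla\bar\mu|\leq C$. Set
\[
w:=\ms-\bar\mu,\qquad T(z):=\int\chi^z\dd|Dw|,
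\]
and note that $|w-f|\leq1$. The competitor $v:=\ms-\chi^zw=(1-\chi^z)\ms+\chi^z\bar\mu$ belongs to $X$. By the product rule,
\[
\TV(v)-\TV(\ms)\leq-\int\chi^z\dd|D\ms|+C+\int\chi^z|w|\leq-T(z)+C+\int\chi^z|w|.
\]
By \eqref{kkt}, the left-hand side is at least $\int\Phi\chi^zw-\zeta(\chi^zw)$. Moreover $\zeta(\chi^zw)\leq\frac14T(z)+\frac54\int\chi^z|w|$. Therefore
\begin{equation}\label{e1}
\chi*(\Phi w)+\tfrac34T\leq C+3\,\chi*|w|.
\end{equation}

Since $\chi$ varies by a bounded factor over unit distances, $\chi*|w-\varphi_s*w|\leq CsT$ for $s\leq1$. We fix $s$ small enough and apply Lemma~\ref{pot}(b) to obtain
\begin{equation}\label{e2}
\chi*|w|\leq\tfrac1{12}T+1+C\sqrt E.
\end{equation}
Lemma~\ref{pot}(c) gives $\chi*|\Phi|\leq|\bar\Phi|+C\sqrt E$. With parts (a) and (b) of that lemma, we find
\begin{align*}
\chi*(\Phi w)&\geq\chi*\big((\Phi-3)f\big)+3\,\chi*f-\chi*|\Phi|\\
&\geq\tfrac12\Lambda W+\tfrac12E-|\bar\Phi|-C\sqrt E.
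\end{align*}
We insert this bound and \eqref{e2} into \eqref{e1}, and absorb the terms in $\sqrt E$. This yields
\begin{equation}\label{energy}
\Lambda W+\tfrac12E+T\leq C+2|\bar\Phi|\qquad\text{on }\R^2.
\end{equation}

\smallskip
\emph{Step 2: $W$ is bounded by an absolute constant.} The function $W$ tends to $9$ at infinity. So either $W\leq9$, or $W$ attains its maximum at a point $z$, where $\Lambda W(z)\geq0$. Consider the second case.

Lemma~\ref{local}(ii) with $v=\ms$ and $\eta=\chi^z$ gives
\[
\TV(\chi^z\ms)+\int\Phi\chi^z\ms\leq\tfrac14\TV(\chi^z\ms)+3\int\chi^z\ms.
\]
Hence $\int\chi^z(\Phi-3)\ms\leq0$. Let $a:=\int\chi^z\mt\geq0$. By Lemma~\ref{pot}(a),
\[
\tfrac12E(z)\leq-\int\chi^z(\Phi-3)\mt=(3-\bar\Phi(z))\,a-\int\chi^z\,(\Phi-\bar\Phi(z))(\mt-a).
\]
We have $|\mt(x)-a|\leq C(1+|x-z|)$ because $\omega(1)\leq1$. We also have $\int\chi^z|\mt-a|\leq2a$ because $\mt\geq0$. By the Cauchy--Schwarz inequality for the measure $\chi^z|\mt-a|\dd x$ and by Lemma~\ref{pot}(c), the last integral is at most $C\sqrt{aE(z)}\leq\frac14E(z)+Ca$ in absolute value. Thus
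\[
0<\tfrac14E(z)\leq\big(C-\bar\Phi(z)\big)\,a,
\]
which forces $\bar\Phi(z)\leq C$.

With Lemma~\ref{below}, we obtain $|\bar\Phi(z)|\leq C$. Now \eqref{energy} gives $E(z)\leq C$, and Lemma~\ref{pot}(c) gives $W(z)\leq(\bar\Phi(z)-3)^2+CE(z)\leq C$.

\smallskip
\emph{Step 3: $\Phi$ is bounded.} From $W\leq C$ we deduce that $|\bar\Phi|\leq C$ and $|\nabla^2W|\leq CW\leq C$, hence $|\Lambda W|\leq C$ everywhere. Inequalities \eqref{energy} and \eqref{e2} then show that
\begin{equation}\label{unif}
T+\chi*|w|+\chi*|f|\leq C\qquad\text{on }\R^2.
\end{equation}
Write $\Phi=\bar\Phi+(G-\chi*G)*f$, evaluate at a point $z$, and use Lemma~\ref{pot}(d). The contribution of $B(z,1)$ to the convolution is at most $C+C\TV(\chi^zw)\leq C$, by \eqref{hardy} and \eqref{unif}. The remaining contribution is bounded because $\int|f|\leq C$ over every unit disc. So $\|\Phi\|_\infty\leq C$.

\smallskip
\emph{Step 4: conclusion.} We now know that $|\lambda|\leq\frac14\TV+C\|\cdot\|_1$, so Lemma~\ref{local}(iii) applies to $\ms$. Fix $z$, and note that $|\mt-\mt(z)|\leq2$ on $B(z,2)$.

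With $t=\mt(z)+2$, we have $(\ms-t)_+\leq|f|$ on $B(z,2)$. By \eqref{unif}, it follows that $f\leq C$ on $B(z,1)$. If $\mt(z)\leq2$, then $f\geq-\mt\geq-3$ on $B(z,1)$. If $\mt(z)>2$, then $\mt>0$ on $B(z,2)$, so this disc lies in $K$. In that case we take $t=\mt(z)-2$, for which $(t-\ms)_+\leq|f|$ on $B(z,2)$, and obtain $f\geq-C$ on $B(z,1)$.
\end{proof}

\section{Noise leading to spikes}\label{sec:spikes}

We now prove Theorem~\ref{main}. For large $L$, the scale $r=c_0r_*/3$ satisfies $r\leq d$ and $\log(1/r)\leq3L$, hence also \eqref{cond}. Since $\rho/r_*^2=h_*$, the upper bound follows from Lemma~\ref{noise} and Theorem~\ref{det}.

For the lower bound, we rescale by $r_*$ for the rest of this section. The domain becomes $nK$, where
\[
n:=1/r_*=Le^{2L},\qquad\log n=(2+o(1))L.
\]
The regularisation parameter is $1$, the noise has covariance $L^{-1}\langle Av,Av'\rangle$, and $d\geq1$ for large $L$. By the previous paragraph, with probability tending to one,
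\begin{equation}\label{Nb}
|\zeta|\leq\tfrac14\TV+b\|\cdot\|_1,\qquad b:=3/c_0.
\end{equation}
We must show that $\|f\|_\infty\geq c$.

\subsection{Peaks of the noise}
Let
\[
S:=\sup\frac{\|Av\|^2}{\TV(v)\,\|v\|_1},
\]
where $v\neq0$ ranges over the compactly supported nonnegative functions in $\BV(\R^2)$. This absolute constant is finite by \eqref{interp}. For $\beta>0$, set $N_\beta(v):=\TV(v)+\beta S\|v\|_1$. Every such $v$ satisfies
\begin{equation}\label{amgm}
N_\beta(v)^2\geq4\beta S\TV(v)\|v\|_1\geq4\beta\|Av\|^2.
\end{equation}
Fix an integer $R\geq3$. For $z\in\Z^2$ within distance $1$ of $nK$, let
\[
Y_z:=\sup\{\zeta(v)\mid v\in X,\ v=0\text{ outside }B(z,R+1),\ N_{1.7}(v)\leq1\}.
\]
We call $z$ a \emph{peak} if $Y_z\geq1$. The next lemma says that peaks are sparse, although the noise reaches a strictly higher level.

\begin{lemma}\label{peaks}
With probability tending to one as $L\to\infty$, the following hold.
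\begin{enumerate}[label=(\roman*)]
\item For every $x\in\R^2$, we have $\sum_{z\text{ peak}}(1+|x-z|)^{-1}\leq C_R$.
\item There is $v\in X$, $v\neq0$, with $\zeta(v)\geq N_{1.9}(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Borell--TIS inequality \cite[Theorem~2.1.1]{AT}. It states that the supremum $Y$ of an almost surely bounded, separable, centred Gaussian process with variances at most $s^2$ has finite mean, and that $\PP(Y\geq\EE Y+t)\leq e^{-t^2/2s^2}$ for $t>0$.

By \eqref{multi}, $Y_z$ may be computed over a countable $L^1$-dense subset of its index set. Lemma~\ref{noise} applied to a disc of radius $R+1$, together with translation invariance of the covariance, therefore gives $\EE Y_z\leq C_RL^{-1/2}$. By \eqref{amgm}, the variances involved are at most $1/(6.8L)$. Hence, uniformly in $z$,
\[
\PP(z\text{ is a peak})\leq e^{-(3.4-o(1))L}=n^{-1.7+o(1)}.
\]
There are $O(n^2)$ candidate points. By Markov's inequality, with probability tending to one there are at most $n^{0.35}$ peaks.

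Let $v$ and $v'$ be admissible for $Y_z$ and $Y_{z'}$. If $|z-z'|\geq D$, where $D$ is large enough in terms of $R$, then
\[
\|A(v+v')\|^2\leq\frac2{6.8}+\frac{(1.7S)^{-2}}{\pi(D-2R-2)}\leq0.3.
\]
Applying the Borell--TIS inequality to $Y_z+Y_{z'}$, we get
\[
\PP(z\text{ and }z'\text{ are peaks})\leq e^{-(4-o(1))L/0.6}=n^{-10/3+o(1)}.
\]
There are $O(n^3)$ pairs with $D\leq|z-z'|\leq\sqrt n$. With probability tending to one, none of them consists of two peaks.

On these two events, the peaks within distance $\sqrt n/2$ of a given point $x$ are less than $D$ apart, so there are at most $C_R$ of them. The other peaks contribute at most $2n^{0.35-0.5}$ to the sum. This proves (i).

For (ii), choose $v_0$ in the definition of $S$ such that $1.9S\TV(v_0)\|v_0\|_1\leq1.95\|Av_0\|^2$. This inequality is invariant under dilations, so we may also assume that $\TV(v_0)=1.9S\|v_0\|_1$. Then
\[
N_{1.9}(v_0)^2\leq7.8\,\|Av_0\|^2.
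\]
Since $K$ contains a disc, $X$ contains at least $c_Kn^{1.98}$ translates of $v_0$ along a grid of spacing $n^{0.01}$. The corresponding values of $\zeta$ have variance $\|Av_0\|^2/L$ and pairwise correlations at most some $\gamma=o(1)$. By Slepian's inequality \cite[\S2.2]{AT}, their normalised maximum is stochastically larger than $\max_i(\sqrt\gamma\,g_0+\sqrt{1-\gamma}\,g_i)$, where the $g_i$ are independent standard Gaussians. So, with probability tending to one, the maximum is at least
\[
(1-o(1))\sqrt{2\cdot1.98\,(\log n)/L}\;\|Av_0\|=\big(\sqrt{7.92}-o(1)\big)\|Av_0\|.
\]
This exceeds $N_{1.9}(v_0)$ for large $L$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[End of the proof of Theorem~\ref{main}]
We work on the event where \eqref{Nb} and both parts of Lemma~\ref{peaks} hold, with an absolute constant $R$ chosen in Step~1. Suppose that $\|f\|_\infty\leq\varepsilon\leq1$. Then $\Phi$ is continuous and vanishes at infinity. We shall reach a contradiction when $\varepsilon$ is a small enough absolute constant.

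\smallskip
\emph{Step 1: a high potential confines $\ms$ to the peaks.} Let $x\in\supp\ms$, and suppose that $\Phi\geq1.75S$ on $B(x,R)$. We claim that a lattice point $z$ nearest to $x$ is a peak.

Choose $t>0$ smaller than the essential supremum of $\ms$ on $B(x,1)$. The function $v:=\min(\ms,t)/t$ is tight by Lemma~\ref{local}(i). Let $M_j:=\int_{B(x,j)}v$, so that $M_j\leq\pi j^2$. Since $\Phi\geq0$ on $B(x,2)$, Lemma~\ref{local}(iii) and \eqref{Nb} give $M_2\geq1/C_b$.

For $2\leq j<R$, let $\eta$ be $1$-Lipschitz, equal to $1$ on $B(x,j)$ and to $0$ outside $B(x,j+1)$. If $z$ is not a peak, then $\zeta(\eta v)\leq N_{1.7}(\eta v)$, and Lemma~\ref{local}(ii) gives
\[
\TV(\eta v)\leq\TV(\eta v)-0.05S\int\eta v+2(M_{j+1}-M_j).
\]
Hence $M_{j+1}\geq(1+S/40)M_j$, and so $\pi R^2\geq(1+S/40)^{R-2}/C_b$. We fix $R$ so large that this last inequality fails, which proves the claim.

\smallskip
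\emph{Step 2: the potential varies slowly.} By Lemma~\ref{pot}(d) and the homogeneity of $G$, we have $\|G-\chi_s*G\|_1\leq Cs$. Thus $|\Phi-\chi_s*\Phi|\leq Cs\varepsilon$ for all $s>0$. Taking $s=1$ and using Lemma~\ref{below}, we find an absolute constant $C_1$ such that $\Psi:=\Phi+C_1\geq0$.

Now take $s=\varepsilon^{-1/2}$. Since $\Psi\geq0$, we have $|\nabla(\chi_s*\Psi)|\leq s^{-1}\chi_s*\Psi$. It follows that
\[
\Psi(x')\geq e^{-R\sqrt\varepsilon}\,\Psi(x)-C\sqrt\varepsilon\qquad\text{whenever }|x-x'|\leq R.
\]
Let $\Omega:=\{\Phi>1.8S\}$. If $\varepsilon$ is small enough, then $\Phi\geq1.75S$ on $B(x,R)$ for every $x\in\Omega$. By Step~1, the set $\Omega\cap\supp\ms$ is covered by the unit discs centred at the peaks. As $f\leq0$ outside $\supp\ms$, Lemma~\ref{peaks}(i) gives
\begin{equation}\label{small}
0\leq G*(f_+1_\Omega)\leq C\varepsilon\qquad\text{on }\R^2.
\end{equation}

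\smallskip
\emph{Step 3: the maximum principle.} We claim that $\Theta:=\Phi-G*(f_+1_\Omega)$ is at most $1.8S$. This function is continuous and vanishes at infinity. If the claim fails, then for small $s$ the function $\varphi_s*\Theta$ attains a positive maximum at a point $x$ such that $\Theta>1.8S$ on $B(x,s)$. This disc lies in $\Omega$, because $\Phi\geq\Theta$. Therefore
\[
0<\Lambda(\varphi_s*\Theta)(x)=\varphi_s*(f-f_+1_\Omega)(x)\leq0,
\]
which is absurd. With \eqref{small}, we conclude that $\Phi\leq1.8S+C\varepsilon$.

On the other hand, testing \eqref{kkt} with the function $v$ of Lemma~\ref{peaks}(ii) gives
\[
\int\Phi v\geq\zeta(v)-\TV(v)\geq1.9S\int v.
\]
These two bounds are incompatible for small $\varepsilon$. Undoing the rescaling, we obtain $\|\ms-\mt\|_\infty\geq c\,h_*$.
\end{proof}

\section{Choice of the regularisation parameter}\label{sec:choice}

\subsection{White noise}
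Recall that $\rho_c=(\sigma^2\log(1/\sigma))^{2/3}$.

\begin{corollary}\label{threshold}
Consider white noise, and let $\sigma\to0$ and $\rho\to0$ along a sequence.
\begin{enumerate}[label=(\roman*)]
\item The norm $\|\ms\|_\infty$ is bounded in probability if and only if $\liminf\rho/\rho_c>0$.
\item If $\mt$ is continuous, then $\|\ms-\mt\|_\infty\to0$ in probability if and only if $\rho/\rho_c\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Along any subsequence on which $\rho/\rho_c$ is bounded, we have $L\geq(\frac13-o(1))\log(1/\sigma)$, and hence $h_*\geq c(\rho_c/\rho)^3$. The lower bound of Theorem~\ref{main} shows that both conditions are necessary.

Conversely, suppose that $\liminf\rho/\rho_c>0$. Set
\[
\gamma:=\min\big(c_0(\rho/\rho_c)^{3/2},\,\rho^{-1/4}\big),\qquad r:=\gamma\sqrt\rho.
\]
Then $r\to0$, and eventually $\log(1/r)\leq\log(1/\sigma)$, so that \eqref{cond} holds. By Theorem~\ref{det}, the uniform error is at most $C(\omega(r)+\gamma^{-2})$ with probability tending to one. This quantity is bounded, and it tends to zero if $\mt$ is continuous and $\rho/\rho_c\to\infty$.
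\end{proof}

\begin{corollary}\label{minimax}
Fix $\alpha\in(0,1]$ and a closed disc in the interior of $K$. Let $\mathcal H$ be the set of nonnegative images supported in this disc with $\omega(r)\leq r^\alpha$ for all $r$. For white noise, set
\[
t_\sigma:=\big(\sigma^2\log(1/\sigma)\big)^{1/(2\alpha+3)},\qquad\rho:=t_\sigma^{\alpha+2}.
\]
Then $\|\ms-\mt\|_\infty\leq Ct_\sigma^\alpha$ with probability tending to one as $\sigma\to0$, uniformly over $\mt\in\mathcal H$. No estimator achieves an error $o(t_\sigma^\alpha)$ in the same sense.
\end{corollary}

\begin{proof}
Here $L\asymp\log(1/\sigma)$, $r_*\asymp t_\sigma$ and $h_*\asymp t_\sigma^\alpha$. The first claim is therefore the upper bound of Theorem~\ref{main}, whose underlying event does not depend on $\mt\in\mathcal H$.

The second claim is standard. For small $t$, the set $\mathcal H$ contains $M\asymp t^{-2}$ bumps $t^\alpha(1-|x-x_i|/t)_+$ with disjoint supports. These bumps and the zero image are at mutual uniform distance $t^\alpha$. The Kullback--Leibler divergence between the data laws for a bump and for zero is $Ct^{2\alpha+3}/\sigma^2$. For $t=ct_\sigma$ with $c$ small, this is at most $\frac1{10}\log M$. By \cite[Theorem~2.5]{Tsy}, every estimator then has error at least $t^\alpha/2$ on one of these images, with probability bounded away from zero.
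\end{proof}

\subsection{Deterministic noise}
For noise of norm $\delta$, the classical parameter rule is $\delta^2/\rho\to0$ \cite{AV}. It does not prevent spikes.

\begin{corollary}
Let $\mt$ be continuous, and let $\delta\to0$ and $\rho\to0$ along a sequence. For data $y=A\mt+e$,
\[
\sup_{\|e\|\leq\delta}\|\ms-\mt\|_\infty\to0\quad\iff\quad\frac{\delta^4}{\rho^3}\to0.
\]
\end{corollary}

\begin{proof}
By \eqref{interp}, the noise is controlled at scale $\rho^2/\delta^2$. Sufficiency follows from Theorem~\ref{det} with $r=\min(\rho^2/\delta^2,\rho^{1/4})$.

Conversely, suppose that $\delta^4/\rho^3\geq a>0$ along a subsequence. Given $H>0$ and $k\geq1$, let $t:=k\sqrt{\rho/H}$ and $g(x):=H(1-|x-x_0|/t)_+$, where $x_0$ is interior to $K$. For $e=Ag$, the optimiser is the noiseless reconstruction of $\mt+g$. For small $\rho$, Theorem~\ref{det} with $r=k^{1/3}\sqrt{\rho/H}$ gives
\[
\|\ms-\mt-g\|_\infty\leq C\big(\omega(r)+2Hk^{-2/3}\big).
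\]
We fix $k$ so that the right-hand side is at most $H/2+o(1)$. Then $\|\ms-\mt\|_\infty\geq H/2-o(1)$. Finally $\|e\|^4=CH^4t^6=Ck^6H\rho^3$, which is at most $\delta^4$ if $H$ is a small multiple of $a$.
\end{proof}

\subsection{Finitely many detectors}
We finally return to finite data, as in \cite{PV}. Let $\Pi_m$ be finite-rank orthogonal projections of the data space which converge strongly to the identity, for instance averages over finer and finer detector bins. Let $J_m$ be the functional \eqref{opt} with $A$ replaced by $\Pi_mA$, and with $\zeta$ replaced by $\zeta_m(v):=\sigma\langle\xi,\Pi_mAv\rangle$.

\begin{proposition}\label{finite}
Fix $\sigma,\rho>0$. As $m\to\infty$, the functional $J_m$ has optimisers over $X$ with probability tending to one. Any choice $\mu_m$ of optimisers satisfies $\|\mu_m\|_\infty\to\|\ms\|_\infty$ in probability.
\end{proposition}

\begin{proof}
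The operator $A$ is compact on $L^2(K)$, so the norm $\varepsilon_m$ of $(I-\Pi_m)A$ on this space tends to zero. The same holds on the union of squares used in Lemma~\ref{noise}, and we let $\varepsilon_m$ refer to that larger set. On a dyadic square of side $t$, the form $\zeta-\zeta_m$ has variance at most $\sigma^2\min(t^3,\varepsilon_m^2t^2)$. The dyadic decomposition in that lemma gives
\[
\EE\sup_{\TV(v)\leq1}|(\zeta-\zeta_m)(v)|\leq C_K\sigma\sum_{j\geq0}\sqrt{j+1}\,\min(2^{-j/2},\varepsilon_m)\longrightarrow0.
\]
Arguing along subsequences, we may assume that the supremum tends to zero almost surely. Then $J_m\to J$ uniformly on subsets of $X$ of bounded variation.

Choose $M>\TV(\ms)$ such that $J\geq J(\ms)+1$ wherever $\TV=M$. By convexity, for large $m$ the set $\{J_m\leq J_m(\ms)\}$ lies in $\{\TV<M\}$. Hence optimisers exist, and $\mu_m\to\ms$ in $L^1$ by compactness and uniqueness of $\ms$. In particular, $\liminf\|\mu_m\|_\infty\geq\|\ms\|_\infty$.

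The conditions \eqref{kkt} hold for $\mu_m$ with
\[
\lambda_m(v)=\rho^{-1}\big(\zeta_m(v)-\langle\Pi_mA(\mu_m-\mt),Av\rangle\big).
\]
By \eqref{interp} and \eqref{multi}, these forms satisfy the hypothesis of Lemma~\ref{local}(iii) for large $m$, with $b$ independent of $m$ and $z$. Take $t=\|\ms\|_\infty$, which is finite by Theorem~\ref{det}. Then
\[
\|(\mu_m-t)_+\|_\infty\leq C_b\|\mu_m-\ms\|_1\longrightarrow0.\qedhere
\]
\end{proof}

\appendix
\section{Computations on potentials}\label{app}

We prove the four parts of Lemma~\ref{pot}.

\subsection{Part (a)}
Assume first that $f$ is smooth, and let $g:=\Phi-3$, so that $\Lambda g=f$. The integral formula for $\Lambda$ and the identity $2p(p-q)=p^2-q^2+(p-q)^2$ give
\[
2gf=\Lambda(g^2)+\Gamma,
\]
as in \cite{CC}. Convolving with $\chi$ yields (a).

For general $f$, we approximate by $\varphi_s*f$ and let $s\to0$. The potentials converge in $\dot H^{1/2}$, hence in $L^4$, and the corresponding functions $\Gamma$ converge in $L^1$. Since $\chi$ and $\Lambda\chi$ belong to $L^1\cap L^\infty$, and $\Lambda W=(\Lambda\chi)*g^2$, every term passes to the limit.

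\subsection{Part (b)}
The function $k:=\Lambda\varphi_s$ has integral zero and satisfies $|k(x)|\leq C_s(1+|x|)^{-3}$. Therefore
\[
|\varphi_s*f(x)|=\Big|\int k(x-x')\big(\Phi(x')-\Phi(x)\big)\dd x'\Big|\leq\Big(\int k(u)^2|u|^3\dd u\Big)^{1/2}\sqrt{2\pi\Gamma(x)}.
\]
Convolving with $\chi$ and using Jensen's inequality gives the first bound. The second follows from it, because $|\chi*f|\leq\frac1{2\pi}e^{-|\cdot|}*|\varphi*f|\leq C\chi*|\varphi*f|$.

\subsection{Part (c)}
We may take $z=0$. By Jensen's inequality, the left-hand side is at most
\[
\iint\chi(x)\chi(x')\,(1+|x|)\,(\Phi(x)-\Phi(x'))^2\dd x\dd x'.
\]
Using the exponential decay of $\chi$ at whichever of $x$ and $x'$ is farther from the origin, we find
\[
\chi(x)\chi(x')(1+|x|)\leq C\,\frac{\chi(x)+\chi(x')}{|x-x'|^3}.
\]
The double integral is thus at most $CE(0)$.

\subsection{Part (d)}
The function $\chi*G$ is bounded, which settles the case $|x|\leq1$. For $|x|>1$, write
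\[
\chi*G(x)-G(x)=\int\chi(u)\big(G(x-u)-G(x)\big)\dd u.
\]
The region $|u|>|x|/2$ contributes an exponentially small amount. On $|u|\leq|x|/2$, we expand $G$ at $x$ to second order. The linear term integrates to zero because $\chi$ is radial, and the remainder is at most $C|u|^2|x|^{-3}$. This proves (d).

\end{document}
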